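\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ssr}{\mathsf{SSR}}

\begin{document}
\title{Optimal Linear Coding-Free Control of Scalar Plants: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coding-free wireless control, a controller sends scaled plant states over noisy channels, and each actuator scales and applies what it receives. Liu, Popovski, Li and Vucetic studied the choice of these constant factors for unstable scalar plants that share a power budget over parallel Gaussian channels. We solve their non-convex sum-cost problem by applying the Cauchy--Schwarz inequality in $\mathbb{R}^3$ to each plant and adding the results. This gives the exact feasibility condition, the minimum cost and all optimal designs, with no differentiation, nested minimization or KKT conditions. The cost and power allocation printed in their main theorem are incorrect, owing to a missing square. We give counterexamples and prove the corrected theorem for the same problem. Their formulas for the factors in terms of the allocated powers remain valid, as does their conclusion that weaker channels receive more power. The case of Gaussian fast fading, with the channel signs known to the controller, follows by a change of parameters.
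\end{abstract}

\begin{IEEEkeywords}
Wireless networked control, coding-free transmission, power allocation, Cauchy--Schwarz inequality.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Motivation}
An unstable plant drifts while its actuator waits for a codeword. Sending each command as one analog symbol removes this wait, but lets channel noise enter the plant. When one transmitter serves several plants, the designer must decide how to divide its power, and how to divide each loop gain between the controller and the actuator.

Liu, Popovski, Li and Vucetic~\cite{Liu} formulated this problem for scalar plants. Their main result, \cite[Theorem~2]{Liu}, describes the optimal design in slow fading. Their Theorem~1 is the one-plant case, and their Theorems~3 and~4 are the fast-fading counterparts.\footnote{Statement and equation numbers, and our corrections, refer to the arXiv text of~\cite{Liu}.} The problem is not convex, and it is treated there through a chain of subproblems. This paper answers the following question: \emph{Can one elementary inequality replace the whole chain?}

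\subsection{Related Work}
\emph{\underline{One plant over a Gaussian channel}}.
The one-plant theory is classical. Bansal and Ba\c{s}ar~\cite{BB} proved the optimality of linear strategies for first-order plants, and the signal-to-noise ratio (SNR) needed for stabilization is given in~\cite{BMF}. For a plant parameter $A$, disturbance variance $\sigma_w^2$ and received SNR $s>A^2-1$, the least state variance is known to be $\sigma_w^2/(1-A^2/(1+s))$; see~\cite{FMB,FMS} and \cite[Corollary~1]{Khina}. The same expression appears in the recent work \cite[Corollary~1]{Gan}. The lower bounds in~\cite{FMS,Khina} use information theory and also cover nonlinear strategies, which neither~\cite{Liu} nor this paper optimizes over.

The closest technique to ours is that of Johannesson, Rantzer and Bernhardsson~\cite[Lemma~3]{JRB}. They fix the product of a linear encoder and decoder and use Cauchy--Schwarz to find its best factorization. A convex minimization over the product then remains.

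\emph{\underline{Several plants with one power budget}}.
The proof in~\cite{Liu} first minimizes the SNR to decide feasibility. It then optimizes the controller factor for a fixed closed-loop parameter, and next optimizes that parameter. Finally, it introduces per-plant budgets and applies convexity and the Karush--Kuhn--Tucker (KKT) conditions. These stages are repeated for fast fading. Later work on sum-cost power allocation~\cite{Lei} also relies on convexity and Lagrange multipliers. Quoting the classical one-plant formula would shorten this route, but it would import a theorem and still leave an allocation problem to solve.

\subsection{Contributions}
We work with the model of~\cite{Liu}: scalar plants, constant linear factors and a long-term quadratic cost.
\begin{itemize}
\item For slow fading, we give a self-contained solution from one inequality. The steady-state variance of a plant is the squared length of a vector in $\mathbb{R}^3$. We pair it with a second vector, chosen so that both design factors cancel in the inner product. Cauchy--Schwarz then bounds a weighted sum of power and cost, and its equality case is the optimal design. The complete argument occupies Sections~\ref{sec:single} and~\ref{sec:joint}.
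\item We show that \cite[Theorem~2]{Liu} is false as printed. What we prove, in Theorem~\ref{th:slow}, is its corrected form, for every feasible instance of the same problem. The allocation is explicit, with no multiplier left to compute, and the optimizer is unique up to signs.
\item For Gaussian fast fading with known channel signs, we show that the problem is the slow-fading problem with different constants. This yields \cite[Theorem~3]{Liu} and a corrected \cite[Theorem~4]{Liu} without further optimization.
\end{itemize}
We claim no novelty for the one-plant cost or threshold. Charging for transmission power in the objective is also an old idea~\cite{BB}, and adding weighted bounds with a common weight is the standard Lagrangian sufficiency argument~\cite{Everett}. Our contribution is the choice of vectors that evaluates the weighted problem in one step, together with the fading substitution and the corrections. We know of no earlier occurrence of these.

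Section~\ref{sec:model} fixes the model. Section~\ref{sec:single} proves the inequality, and Sections~\ref{sec:multi} and~\ref{sec:fast} apply it to slow and fast fading. Section~\ref{sec:num} contains the counterexamples, and Section~\ref{sec:con} closes with the scope of the method.

\section{System Model}\label{sec:model}
\subsection{Plants, Channels and Control Action}
There are $M\geq1$ plants, with real states
\begin{equation}
x_i(t+1)=Ax_i(t)+u_i(t)+w_i(t),\qquad |A|>1.
\end{equation}
The design variables are the controller factors $K_i\in\mathbb{R}$ and the actuator factors $G_i\in\mathbb{R}$.

In \emph{slow fading}, channel $i$ has a known constant coefficient $H_i>0$. The controller sends $K_ix_i(t)$, and the actuator applies
\begin{equation}
u_i(t)=G_i\big(H_iK_ix_i(t)+z_i(t)\big).
\end{equation}
In \emph{fast fading}, the coefficients $H_i(t)\sim\mathcal{N}(0,\sigma_{h,i}^2)$ are i.i.d.\ in time, with $\sigma_{h,i}>0$. The controller knows their signs and sends $\operatorname{sgn}(H_i(t))K_ix_i(t)$, so that $|H_i(t)|$ takes the place of $H_i$.

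The disturbances $w_i(t)$ and channel noises $z_i(t)$ are zero-mean white Gaussian sequences with variances $\sigma_w^2>0$ and $\sigma_z^2>0$. We write $\ssr\triangleq\sigma_w^2/\sigma_z^2$. The disturbances, noises, channel coefficients and initial states are mutually independent, and the initial states have finite second moments.

\subsection{Performance Metrics}
Let $A_{c,i}$ denote the closed-loop parameter, which is $A+H_iG_iK_i$ in slow fading and $A+|H_i(t)|G_iK_i$ in fast fading. Independence gives
\[
\E[x_i^2(t+1)]=\E[A_{c,i}^2]\,\E[x_i^2(t)]+G_i^2\sigma_z^2+\sigma_w^2.
\]
Hence the time average of $\E[x_i^2(t)]$ is bounded iff $\E[A_{c,i}^2]<1$. In that case we call $(G_i,K_i)$ \emph{stabilizing}. The long-term cost of plant $i$, and its average transmission power divided by $\sigma_z^2$, are then
\begin{equation}\label{eq:cost}
J_i=\frac{G_i^2\sigma_z^2+\sigma_w^2}{1-\E[A_{c,i}^2]},\qquad
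\gamma_i=\frac{K_i^2J_i}{\sigma_z^2}.
\end{equation}
For an SNR budget $\gamma_0$, the design problem is
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{\{G_i,K_i\}}\ & J_{\mathrm{ave}}\triangleq\sum_{i=1}^M J_i\\
\text{s.t.}\ & \sum_{i=1}^M\gamma_i\leq\gamma_0,\quad \E[A_{c,i}^2]<1,\ \forall i.
\end{aligned}
\end{equation}
As in~\cite{Liu}, we call it (S2) in slow fading and (F2) in fast fading. Changing the signs of $A$ and of all $K_i$ leaves the problem unchanged, so we take $A>1$.

\section{Slow-Fading-Single-Plant Case: A Power-Cost Inequality}\label{sec:single}
Fix one plant and omit its index. Take any stabilizing pair $(G,K)$ and any $\tau\geq0$. Put $B\triangleq A+\tau H>1$ and
\begin{equation}\label{eq:vectors}
\begin{aligned}
\mathbf{p}&\triangleq\big(A_c\sqrt{J},\ G\sigma_z,\ \sigma_w\big),\\
\mathbf{q}&\triangleq\big(1/\sqrt{J},\ -HK/\sigma_z,\ \tau H/\sigma_w\big).
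\end{aligned}
\end{equation}
By~\eqref{eq:cost}, $\|\mathbf{p}\|^2=J$. The inner product does not depend on the design:
\[
\mathbf{p}\cdot\mathbf{q}=A_c-HGK+\tau H=B.
\]
The Cauchy--Schwarz inequality $B^2\leq J\|\mathbf{q}\|^2$ therefore reads
\begin{equation}\label{eq:key}
\boxed{\,(A+\tau H)^2\leq 1+H^2\Big(\gamma+\frac{\tau^2J}{\sigma_w^2}\Big).}
\end{equation}

Equality holds iff $J\mathbf{q}=B\mathbf{p}$, that is,
\begin{equation}\label{eq:equality}
A_c=\frac1B,\quad -HKJ=BG\sigma_z^2,\quad \tau HJ=B\sigma_w^2.
\end{equation}
For $\tau=0$, the last equation is impossible. For $\tau>0$, the last two give $K=-\tau G/\ssr$, and the first gives $HGK=1/B-A$. Up to a simultaneous change of sign, this forces
\begin{equation}\label{eq:gains}
G=\sqrt{\frac{\ssr\,(A-1/B)}{\tau H}},\quad
K=-\sqrt{\frac{\tau\,(A-1/B)}{H\,\ssr}}.
\end{equation}
Conversely, these numbers are real because $A>1>1/B$. They are stabilizing because they give $A_c=1/B$. By~\eqref{eq:cost}, their cost and SNR are
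\begin{align}
J&=\frac{\sigma_w^2(B-1/B)}{\tau H(1-1/B^2)}=\frac{\sigma_w^2B}{\tau H}
=\sigma_w^2\Big(1+\frac{A}{\tau H}\Big),\label{eq:J}\\
\gamma&=\frac{AB-1}{H^2}=\frac{A^2-1}{H^2}+\frac{A\tau}{H}.\label{eq:gamma}
\end{align}
The right side of~\eqref{eq:key} is then $AB+\tau HB=B^2$, so equality holds. We have proved the following statement.

\begin{proposition}\label{prop:key}
Let $A>1$ and $H>0$. Every stabilizing pair satisfies~\eqref{eq:key} for all $\tau\geq0$. For $\tau=0$, the inequality is strict. For $\tau>0$, equality holds exactly at the pair~\eqref{eq:gains} and its negative, whose cost and SNR are~\eqref{eq:J} and~\eqref{eq:gamma}.
\end{proposition}

\begin{remark}
At $\tau=0$ we recover the familiar stabilization condition $A^2<1+H^2\gamma$. Thus, attaching the price $\tau^2/\sigma_w^2$ to the cost has the effect of raising the plant parameter in that bound from $A$ to $A+\tau H$.
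\end{remark}

\section{Slow-Fading-Multi-Plant Case: Optimal Design}\label{sec:multi}
\subsection{Joint Design of All Factors}\label{sec:joint}
Define
\begin{equation}
\Gamma\triangleq\sum_{i=1}^M\frac{A^2-1}{H_i^2},\qquad
S\triangleq\sum_{i=1}^M\frac1{H_i}.
\end{equation}
Proposition~\ref{prop:key} with $\tau=0$ shows that every stabilizing design has $\sum_i\gamma_i>\Gamma$. So (S2) is infeasible unless $\gamma_0>\Gamma$.

Suppose that $\gamma_0>\Gamma$. Give each plant the factors~\eqref{eq:gains}, with its own $H_i$ and the common value
\begin{equation}\label{eq:tau}
\tau=\frac{\gamma_0-\Gamma}{AS}>0,
\end{equation}
and mark this design by stars. By~\eqref{eq:gamma}, $\sum_i\gamma_i^\star=\Gamma+AS\tau=\gamma_0$, so it is feasible. Any feasible design satisfies~\eqref{eq:key} for each plant, and the starred design does so with equality. Subtracting, dividing by $H_i^2$ and summing gives
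\begin{equation}\label{eq:sum}
\frac{\tau^2}{\sigma_w^2}\sum_{i=1}^M(J_i-J_i^\star)
\geq\sum_{i=1}^M(\gamma_i^\star-\gamma_i)\geq0.
\end{equation}
Hence the starred design is optimal. Any other optimal design must give equality in~\eqref{eq:key} for every plant, so it agrees with the starred design up to signs.

To write the answer in the notation of~\cite{Liu}, observe that~\eqref{eq:gamma} gives $1+H^2\gamma=AB$, $1+H^2\gamma-A^2=A\tau H$ and $A-1/B=H^2\gamma/B$. Substituting these in~\eqref{eq:gains} and~\eqref{eq:J} completes the proof of the main theorem.

\begin{theorem}\label{th:slow}
Let $A>1$ and $H_1,\dots,H_M>0$. Problem (S2) is feasible iff $\gamma_0>\Gamma$. In that case, the optimal allocation is
\begin{equation}\label{eq:alloc}
\gamma_i^\star=\frac{A^2-1}{H_i^2}+\frac{\gamma_0-\Gamma}{H_iS},
\end{equation}
the minimum sum cost is
\begin{equation}\label{eq:opt}
\begin{aligned}
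J_{\mathrm{ave}}^\star
&=\sum_{i=1}^M\frac{\sigma_w^2}{1-A^2/(1+H_i^2\gamma_i^\star)}\\
&=\sigma_w^2\Big(M+\frac{A^2S^2}{\gamma_0-\Gamma}\Big),
\end{aligned}
\end{equation}
and it is attained by
\begin{equation}\label{eq:factors}
\begin{aligned}
K_i^\star&=-\sqrt{\frac{\gamma_i^\star(1+H_i^2\gamma_i^\star-A^2)}{\ssr\,(1+H_i^2\gamma_i^\star)}},\\
G_i^\star&=AH_i\sqrt{\frac{\gamma_i^\star\,\ssr}{(1+H_i^2\gamma_i^\star)(1+H_i^2\gamma_i^\star-A^2)}}.
\end{aligned}
\end{equation}
The only other optimal designs are those obtained by negating some of the pairs $(G_i^\star,K_i^\star)$.
\end{theorem}

\begin{remark}
Each plant receives its stabilization threshold, and the surplus $\gamma_0-\Gamma$ is shared in proportion to $1/H_i$. Both parts are larger for a weaker channel, which confirms the channel-inversion conclusion of~\cite{Liu}. For $M=1$, we have $\gamma_1^\star=\gamma_0$, and the theorem solves the one-plant problem.
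\end{remark}

\subsection{Relation to the Printed Statement}\label{sec:printed}
The formulas~\eqref{eq:factors} are those of \cite[Theorems~1 and~2]{Liu}. However, the cost of a plant is printed there as
\begin{equation}\label{eq:printedJ}
\frac{\sigma_w^2}{1-A/(1+H_i^2\gamma_i)},
\end{equation}
with $A$ in place of $A^2$. The square is lost when Eq.~(27) of~\cite{Liu} is substituted in its Eq.~(25). The error enters the objective of the KKT step, which produces
\begin{equation}\label{eq:printedg}
\gamma_i=\max\bigg\{\frac{\sqrt A}{H_i\sqrt\lambda}+\frac{A-1}{H_i^2},\ \frac{A^2-1}{H_i^2}\bigg\},
\end{equation}
with $\lambda$ determined by $\sum_i\gamma_i=\gamma_0$. Replacing $A$ by $A^2$ in the first entry makes the second redundant and gives~\eqref{eq:alloc}, with $\lambda=\tau^{-2}$.

Also, the feasibility and mode-selection conditions for (S2) in~\cite{Liu} allow $\gamma_0=\Gamma$. No stabilizing design exists at that budget, so Theorem~\ref{th:slow} omits no feasible instance.

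\section{Fast-Fading Case: Reduction to Slow Fading}\label{sec:fast}
We separate the mean of the effective channel from its fluctuation, as is customary for control over fading channels~\cite{Elia}. Put $\eta\triangleq1-2/\pi$ and $\beta\triangleq1-\eta A^2$. Since $\E|H_i(t)|=\sqrt{2/\pi}\,\sigma_{h,i}$,
\begin{equation}\label{eq:square}
\E[A_{c,i}^2]=\eta A^2+\big(\sqrt{2/\pi}\,A+\sigma_{h,i}G_iK_i\big)^2.
\end{equation}
If $\beta\leq0$, no pair is stabilizing. This is \cite[Proposition~3]{Liu}, an instance of the uncertainty threshold principle~\cite{AKG}. For $\beta>0$, set
\begin{equation}\label{eq:sub}
\bar A\triangleq A\sqrt{\frac{2}{\pi\beta}},\quad
\bar H_i\triangleq\frac{\sigma_{h,i}}{\sqrt\beta},\quad
\bar\gamma_0\triangleq\beta\gamma_0.
\end{equation}
Then $\bar A^2-1=(A^2-1)/\beta>0$, and~\eqref{eq:square} becomes
\begin{equation}
1-\E[A_{c,i}^2]=\beta\big(1-(\bar A+\bar H_iG_iK_i)^2\big).
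\end{equation}
Thus the slow-fading system with parameters $\bar A,\bar H_i$ has the same stabilizing pairs. By~\eqref{eq:cost}, its costs and SNRs are $\beta J_i$ and $\beta\gamma_i$. Consequently, (F2) has the same feasible set and the same minimizers as (S2) with the data~\eqref{eq:sub}.

Let
\[
\Gamma_{\mathrm f}\triangleq\sum_{i=1}^M\frac{A^2-1}{\sigma_{h,i}^2},\qquad
S_{\mathrm f}\triangleq\sum_{i=1}^M\frac1{\sigma_{h,i}}.
\]
For the data~\eqref{eq:sub}, the constants $\Gamma$ and $S$ equal $\Gamma_{\mathrm f}$ and $\sqrt\beta\,S_{\mathrm f}$. Theorem~\ref{th:slow} therefore translates into the next result.

\begin{theorem}\label{th:fast}
Let $A>1$, and consider Gaussian fast fading with the sign-based control of Section~\ref{sec:model}. Problem (F2) is feasible iff $\beta>0$ and $\beta\gamma_0>\Gamma_{\mathrm f}$. In that case,
\begin{align}
\gamma_i^\star&=\frac1\beta\bigg(\frac{A^2-1}{\sigma_{h,i}^2}
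+\frac{\beta\gamma_0-\Gamma_{\mathrm f}}{\sigma_{h,i}S_{\mathrm f}}\bigg),\\
J_{\mathrm{ave}}^\star&=\frac{\sigma_w^2}{\beta}\bigg(M+\frac{2A^2S_{\mathrm f}^2}{\pi(\beta\gamma_0-\Gamma_{\mathrm f})}\bigg).
\end{align}
The optimal factors are unique up to negating pairs, and are given by
\begin{equation}
\begin{aligned}
K_i^\star&=-\sqrt{\frac{\gamma_i^\star(1+\beta\sigma_{h,i}^2\gamma_i^\star-A^2)}{\ssr\,(1+\sigma_{h,i}^2\gamma_i^\star)}},\\
G_i^\star&=\frac{U_i^\star}{K_i^\star},\qquad
U_i^\star\triangleq-\frac{\sqrt{2/\pi}\,A\sigma_{h,i}\gamma_i^\star}{1+\sigma_{h,i}^2\gamma_i^\star}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}
By~\eqref{eq:cost}, every stabilizing pair satisfies $J_i=\gamma_i\sigma_z^2/K_i^2$ and
\[
\ssr\,K_i^2=(1-\E[A_{c,i}^2])\gamma_i-(G_iK_i)^2.
\]
With $G_iK_i=U_i^\star$, these give the cost and factor formulas of \cite[Theorems~3 and~4]{Liu}. In particular, $M=1$ recovers their Theorem~3. The allocation in their Theorem~4 has $\sigma_{h,i}^2$ in its numerator where $\sigma_{h,i}$ is needed. As printed, it shares the surplus equally. By the uniqueness in Theorem~\ref{th:fast}, this is optimal only when all channel variances coincide.
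\end{remark}

\section{Numerical Results}\label{sec:num}
The following slow-fading examples use $A=2$ and $\sigma_w^2=\sigma_z^2=1$. All values are exact.

\subsection{One Plant}
Let $H=1$ and $\gamma_0=5$. Both~\cite{Liu} and Theorem~\ref{th:slow} prescribe $G=-K=\sqrt{5/3}$, so $A_c=1/3$. Directly from~\eqref{eq:cost},
\[
J=\frac{5/3+1}{1-1/9}=3,\qquad \gamma=5.
\]
This agrees with~\eqref{eq:opt}, whereas the printed cost~\eqref{eq:printedJ} is $3/2$.

\subsection{Two Plants}
Let $(H_1,H_2)=(2,1)$, so that $\Gamma=15/4$ and $S=3/2$. With $c=\sqrt{2/\lambda}$, the printed allocation~\eqref{eq:printedg} is
\[
\gamma_1=\max\{c/2+1/4,\,3/4\},\qquad \gamma_2=\max\{c+1,\,3\}.
\]
The budgets $\gamma_0=4$ and $\gamma_0=9/2$ give $c=3/2$ and $c=13/6$, respectively. The two designs compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline
 & $\gamma_0=4$ & $\gamma_0=9/2$\\
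\hline
Printed allocation & $(1,\,3)$ & $(4/3,\,19/6)$\\
Its printed cost & $11/3$ & $44/13$\\
Its actual cost & $\infty$ & $194/7$\\
\hline
Allocation~\eqref{eq:alloc} & $(5/6,\,19/6)$ & $(1,\,7/2)$\\
Minimum cost~\eqref{eq:opt} & $38$ & $14$\\
\hline
\end{tabular}
\end{center}
At $\gamma_0=4$, the printed allocation leaves plant~2 exactly at its threshold, where it cannot be stabilized, although (S2) is feasible. At $\gamma_0=9/2$, it stabilizes both plants at almost twice the minimum cost.

\section{Concluding Remarks}\label{sec:con}
For scalar plants with constant linear factors, the joint design problem of~\cite{Liu} is solved by the inequality~\eqref{eq:key}. Its strict form at $\tau=0$ gives the power threshold, its equality case gives the factors, and its sum over the plants proves global optimality and uniqueness up to signs. The sign-based fast-fading problem is the same problem after the substitution~\eqref{eq:sub}.

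We have not revisited the auxiliary designs of~\cite{Liu} in which one factor is fixed in advance. The bound~\eqref{eq:key} holds for them, but its equality case need not be available. It would also be useful to find a matrix version of~\eqref{eq:vectors} for plants with several states.

\begin{thebibliography}{99}
\bibitem{Liu} W. Liu, P. Popovski, Y. Li, and B. Vucetic, ``Wireless networked control systems with coding-free data transmission for Industrial IoT,'' arXiv:1907.13297, 2019.
\bibitem{BB} R. Bansal and T. Ba\c{s}ar, ``Simultaneous design of measurement and control strategies for stochastic systems with feedback,'' \emph{Automatica}, vol.~25, no.~5, 1989.
\bibitem{BMF} J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, ``Feedback stabilization over signal-to-noise ratio constrained channels,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~8, 2007.
\bibitem{FMB} J. S. Freudenberg, R. H. Middleton, and J. H. Braslavsky, ``Stabilization with disturbance attenuation over a Gaussian channel,'' in \emph{Proc. 46th IEEE Conf. Decision and Control}, 2007.
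\bibitem{FMS} J. S. Freudenberg, R. H. Middleton, and V. Solo, ``Stabilization and disturbance attenuation over a Gaussian communication channel,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~3, 2010.
\bibitem{Khina} A. Khina, G. M. Pettersson, V. Kostina, and B. Hassibi, ``Multi-rate control over AWGN channels via analog joint source-channel coding,'' arXiv:1609.07715, 2016.
\bibitem{Gan} X. Gan, C. Ouyang, and Y. Liu, ``Modeling and analysis for joint design of communication and control,'' arXiv:2604.07735, 2026.
\bibitem{JRB} E. Johannesson, A. Rantzer, and B. Bernhardsson, ``Optimal linear control over channels with signal-to-noise ratio constraints,'' arXiv:1203.6741, 2012.
\bibitem{Lei} C. Lei \emph{et al.}, ``Control-oriented power allocation for integrated satellite-UAV networks,'' arXiv:2208.14677, 2022.
\bibitem{Everett} H. Everett III, ``Generalized Lagrange multiplier method for solving problems of optimum allocation of resources,'' \emph{Operations Research}, vol.~11, no.~3, 1963.
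\bibitem{Elia} N. Elia, ``Remote stabilization over fading channels,'' \emph{Systems \& Control Letters}, vol.~54, no.~3, 2005.
\bibitem{AKG} M. Athans, R. Ku, and S. B. Gershwin, ``The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~22, no.~3, 1977.
\end{thebibliography}
\end{document}
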